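\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{A}

\newcommand{\II}{\mathbb{I}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MA}{\mathbb{A}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\mw}{\mathbf{w}}
\newcommand{\mq}{\mathbf{q}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mr}{\mathbf{r}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}

\begin{document}

\title{A short proof of linear convergence for the inexact Newton method for distributed consensus optimization}
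\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a sum of strongly convex local costs over an undirected network of agents. Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c introduced for this problem the method INDO, a proximal method of multipliers whose primal update is one inexact Newton step, and proved that it converges globally at an explicit linear rate. We give a simpler, self-contained proof of their theorem. Adding a multiple of the dual error to the primal error turns the primal update into a regularized Newton step for an unconstrained problem. The contraction of the dual error then follows from expanding two squares, and the separate dual estimate of the earlier proof is not needed. We use the same Lyapunov function and obtain the theorem with all of its constants. The argument also gives a better convergence factor, a larger admissible forcing term and a wider range for the proximal parameter.
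\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, inexact Newton, proximal method of multipliers, linear convergence, Lyapunov function.
\end{IEEEkeywords}

\section{Introduction}

The problem of interest is
\begin{equation}\label{problem}
\min_{y\in\RR^n}\ \sum_{i=1}^N f_i(y),
\end{equation}
where each $f_i:\RR^n\to\RR$ is strongly convex and is known only to node $i$ of a connected network. Methods that reach the exact solution of \eqref{problem} at a linear rate include first order schemes, e.g., \cite{extra,harnessing}, and second order schemes derived from the alternating direction method \cite{DQM} or from the proximal method of multipliers \cite{ESOM,INDO}.

This paper concerns INDO (Inexact Newton method for Distributed Optimization), due to Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{INDO}. It shares its primal-dual structure with the ESOM method \cite{ESOM}, but accepts any primal step that meets the forcing condition of inexact Newton theory \cite{DES}. The nodes can find such a step without inverting their local Hessians. The main result of \cite{INDO}, Theorem~3.1 there, says that a weighted primal-dual error contracts by an explicit factor in every iteration if the forcing terms are small enough.

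The proof in \cite{INDO}, which is the only proof of this theorem that we know, adapts the analysis of ESOM. It uses six lemmas, two of them quoted from \cite{DQM,ESOM}. The Newton step is compared with an exact proximal step through a Taylor remainder, and a descent inequality is derived from the interpolation inequality for smooth strongly convex functions. That descent inequality has no negative term in the dual error. The dual error is therefore bounded separately, with two free parameters, and five coefficients are balanced at the end.

Shorter arguments are known for first order methods. The closest to ours is that of Alghunaim and Sayed \cite{AS}, who square the primal and dual error recursions of a primal-dual gradient method and add them so that the cross terms cancel. Related cancellations are used in \cite{proxskip,randprox}. The argument in \cite{AS} is for an exact gradient step with a fixed scalar step size, and it restricts the dual step size. In INDO the scaling is a matrix that changes with the iteration, the step is inexact, and the dual step size is arbitrary. Wu and Lu \cite{WL} obtain linear rates for a broad class of approximate multiplier methods, including second order ones, in which a surrogate function is minimized exactly.

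Our contribution is a change of variable that makes the cancellation available for INDO. We shift the new primal error by a multiple of the new dual error. The shifted vector results from an inexact regularized Newton step for an \emph{unconstrained} problem, and one scalar product bounds its length. Expanding its square then supplies the missing term in the dual error. This removes the separate dual estimate, its two parameters, the interpolation inequality and the balancing of coefficients. Besides the cancellation from \cite{AS}, we borrow the Lyapunov function from \cite{ESOM,INDO} and the standard device of writing a gradient difference through an averaged Hessian, used for primal-dual dynamics in \cite{QL}. No result of these papers is assumed.

Section II fixes the model and the assumptions. Section III recalls the method and contains the whole convergence proof. Section IV compares the resulting constants with those of \cite{INDO}, and Section V concludes.

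\section{Preliminaries}

Our notation follows \cite{INDO}. Blackboard bold capitals stand for matrices in $\RR^{nN\times nN}$, and bold lowercase letters for vectors $\mx=(x_1;\ldots;x_N)$ with blocks $x_i\in\RR^n$. The identity matrices of orders $n$ and $nN$ are $I$ and $\II$, and $\|\cdot\|$ is the 2-norm. The network is a connected undirected graph with $N\ge2$ nodes and a weight matrix $W=[w_{ij}]\in\RR^{N\times N}$.

\begin{ass}\label{A1}
$W$ is symmetric and doubly stochastic, and $w_{ij}>0$ if and only if $i=j$ or the nodes $i$ and $j$ are neighbors.
\end{ass}

\begin{ass}\label{A2}
Each $f_i$ is twice continuously differentiable, and there are constants $0<m\le M$ with $mI\preceq\nabla^2f_i(y)\preceq MI$ for all $i$ and all $y\in\RR^n$.
\end{ass}

The third assumption of \cite{INDO}, Lipschitz continuity of the Hessian, will not be used.

Put $\WW=W\otimes I$. By A\ref{A1}, the quadratic form
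\[
\mx^T(\II-\WW)\mx=\tfrac12\sum_{i,j}w_{ij}\|x_i-x_j\|^2
\]
lies between $0$ and $2\|\mx\|^2$, and it vanishes exactly when all blocks of $\mx$ are equal. Thus $\BB=(\II-\WW)^{1/2}$ is symmetric, $\|\BB\|\le\sqrt2$, and \eqref{problem} is equivalent to
\begin{equation}\label{constrained}
\min_{\mx\in\RR^{nN}} f(\mx):=\sum_{i=1}^N f_i(x_i)\quad\mbox{s.t.}\quad\BB\mx=0.
\end{equation}
Let $\lambda_2$ be the smallest positive eigenvalue of $\II-\WW$. Expansion in eigenvectors gives
\begin{equation}\label{gap}
\|\BB\mv\|^2\ge\lambda_2\|\mv\|^2\quad\mbox{for }\mv\in\operatorname{range}\BB.
\end{equation}

Let $y^*$ solve \eqref{problem} and put $\mx^*=(y^*;\ldots;y^*)$. The blocks of $\nabla f(\mx^*)$ sum to zero, so this vector is orthogonal to the null space of $\BB$. Hence there is a unique $\mv^*\in\operatorname{range}\BB$ with
\begin{equation}\label{kkt}
\nabla f(\mx^*)+\BB\mv^*=0,\qquad\BB\mx^*=0.
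\end{equation}
The dual iterates below stay in $\operatorname{range}\BB$, so $\mv^*$ is the only multiplier of \eqref{constrained} to which they can converge.

\section{Convergence of the Distributed Inexact Newton Algorithm}

Given $\alpha>0$ and a proximal parameter $\varepsilon>0$, the gradient and the regularized Hessian of the Augmented Lagrangian of \eqref{constrained} at iteration $k$ are
\begin{align*}
\mg^k&=\nabla f(\mx^k)+\mq^k+\alpha(\II-\WW)\mx^k,\\
\HH^k&=\nabla^2f(\mx^k)+\alpha(\II-\WW)+\varepsilon\II.
\end{align*}

\noindent{\bf INDO method} \cite{INDO}

\noindent Input: $\mx^0\in\RR^{nN}$, $\mq^0=0$, forcing terms $\eta_k\ge0$. For $k=0,1,\ldots$
\begin{itemize}
\item[S1] Choose any $\md^k$ with
\begin{equation}\label{newton}
\HH^k\md^k=-\mg^k+\mr^k,\qquad\|\mr^k\|\le\eta_k\|\mg^k\|.
\end{equation}
\item[S2] Set $\mx^{k+1}=\mx^k+\md^k$.
\item[S3] Set $\mq^{k+1}=\mq^k+\alpha(\II-\WW)\mx^{k+1}$.
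\end{itemize}

We have $\mq^k=\BB\mv^k$, where $\mv^0=0$ and $\mv^{k+1}=\mv^k+\alpha\BB\mx^{k+1}$. Denote the errors by $\tx^k=\mx^k-\mx^*$ and $\tv^k=\mv^k-\mv^*\in\operatorname{range}\BB$. With $\uu=(\mv;\mx)$ and $\mathcal G=\operatorname{diag}(\II,\alpha\varepsilon\II)$, the Lyapunov function is
\[
V_k:=\|\uu^k-\uu^*\|_{\mathcal G}^2=\|\tv^k\|^2+\alpha\varepsilon\|\tx^k\|^2.
\]

We first write one iteration in terms of the errors. Fix $k$ and put
\[
\FF=\nabla^2f(\mx^k),\qquad\MA=\int_0^1\nabla^2f(\mx^*+t\tx^k)\,dt.
\]
Both matrices are symmetric with eigenvalues in $[m,M]$, and $\nabla f(\mx^k)-\nabla f(\mx^*)=\MA\tx^k$. By \eqref{kkt},
\begin{align}
\mg^k&=(\MA+\alpha\BB^2)\tx^k+\BB\tv^k,\label{grad}\\
\tv^{k+1}&=\tv^k+\alpha\BB\tx^{k+1}.\label{dual}
\end{align}
Consequently $\mg^k+\alpha\BB^2\md^k=\MA\tx^k+\BB\tv^{k+1}$, and the equation in \eqref{newton} reads
\begin{equation}\label{primal}
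(\FF+\varepsilon\II)\md^k+\MA\tx^k+\BB\tv^{k+1}=\mr^k.
\end{equation}

The analysis has one free parameter $\zeta$. We assume and define
\begin{equation}\label{param}
\frac1{2m}<\zeta\le\frac{\varepsilon}{4M^2},\qquad\mu=2m-\frac1\zeta,\qquad c=\varepsilon+\mu,
\end{equation}
so that $0<\mu<2m$. The change of variable is
\begin{equation}\label{shift}
\mz=\frac1c\,\BB\tv^{k+1},\qquad\my=\tx^{k+1}+\mz.
\end{equation}
Its purpose is to absorb the dual term of \eqref{primal} into the step. Indeed, \eqref{primal} is the same as
\begin{equation}\label{free}
(\FF+\varepsilon\II)(\my-\tx^k)+\MA\tx^k=\mr^k+(\FF-\mu\II)\mz.
\end{equation}
This is an inexact regularized Newton step, from $\mx^k$ to $\mx^*+\my$, for the unconstrained minimization of $f(\mx)-\nabla f(\mx^*)^T\mx$. The next two lemmas bound $\|\my\|$ from below and from above.

\begin{lemma}\label{L1}
Under A\ref{A1}--A\ref{A2} and \eqref{param},
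\[
\|\tv^k\|^2+\alpha c\|\my\|^2\ge\|\tv^{k+1}\|^2+\alpha c\|\tx^{k+1}\|^2+\alpha c\|\mz\|^2.
\]
\end{lemma}

{\em Proof.} Substitute $\tv^k=\tv^{k+1}-\alpha\BB\tx^{k+1}$ and $\my=\tx^{k+1}+\mz$ on the left and expand. Since $\BB\tv^{k+1}=c\mz$, the two cross terms are $\mp2\alpha c\,\mz^T\tx^{k+1}$ and cancel. What remains is the right-hand side plus $\alpha^2\|\BB\tx^{k+1}\|^2$. $\Box$

\begin{lemma}\label{L2}
Under A\ref{A1}--A\ref{A2} and \eqref{param},
\[
c\|\my\|^2\le\varepsilon\|\tx^k\|^2+4M^2\zeta\|\mz\|^2+2\zeta\|\mr^k\|^2.
\]
\end{lemma}

{\em Proof.} With $\pp=\my-\tx^k$, equation \eqref{free} becomes
\begin{equation}\label{e}
\varepsilon\pp+\MA\my=\me:=\mr^k+(\MA-\FF)\pp+(\FF-\mu\II)\mz.
\end{equation}
The symmetric matrices $\MA-\FF$ and $\FF-\mu\II$ lie between $-M\II$ and $M\II$, so
\begin{equation}\label{ebound}
\|\me\|^2\le2\|\mr^k\|^2+4M^2\|\pp\|^2+4M^2\|\mz\|^2.
\end{equation}
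Take the scalar product of \eqref{e} with $2\my$. Since $\MA\succeq m\II$ and $2\my^T\pp=\|\my\|^2+\|\pp\|^2-\|\tx^k\|^2$, we get
\begin{multline*}
(\varepsilon+2m)\|\my\|^2+\varepsilon\|\pp\|^2-\varepsilon\|\tx^k\|^2\\
\le2\my^T\me\le\frac1\zeta\|\my\|^2+\zeta\|\me\|^2.
\end{multline*}
Insert \eqref{ebound}. The terms in $\|\pp\|^2$ can be dropped because $4M^2\zeta\le\varepsilon$, and the coefficient of $\|\my\|^2$ is $\varepsilon+2m-1/\zeta=c$. $\Box$

Eliminating $\my$ gives linear convergence.

\begin{te}\label{T1}
Let A\ref{A1}--A\ref{A2} and \eqref{param} hold, and define the positive constants
\begin{align*}
\delta_*&=\min\Big\{\frac\mu\varepsilon,\ \frac{\alpha\lambda_2(c-4M^2\zeta)}{c^2}\Big\},\\
\theta&=\frac{(M+2\alpha)^2}{\alpha\varepsilon},\qquad\kappa=2\alpha\zeta(\theta+2).
\end{align*}
Then every iteration of INDO satisfies
\[
V_{k+1}\le\frac{1+\kappa\eta_k^2}{1+\delta_*}\,V_k.
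\]
\end{te}

{\em Proof.} Lemmas \ref{L1} and \ref{L2} give
\begin{multline*}
V_{k+1}+\alpha\mu\|\tx^{k+1}\|^2+\alpha(c-4M^2\zeta)\|\mz\|^2\\
\le V_k+2\alpha\zeta\|\mr^k\|^2.
\end{multline*}
By \eqref{gap}, $\|\mz\|^2\ge\lambda_2\|\tv^{k+1}\|^2/c^2$, so the left-hand side is at least $(1+\delta_*)V_{k+1}$. By \eqref{grad} and the Cauchy--Schwarz inequality,
\[
\|\mg^k\|^2\le\big((M+2\alpha)\|\tx^k\|+\sqrt2\|\tv^k\|\big)^2\le(\theta+2)V_k.
\]
As $\|\mr^k\|\le\eta_k\|\mg^k\|$, the right-hand side is at most $(1+\kappa\eta_k^2)V_k$. $\Box$

To obtain Theorem~3.1 of \cite{INDO} in its original form, we only have to check that its constant $\delta$ is below $\delta_*$.\footnote{In \cite{INDO} the two entries of $\delta_{\mathrm b}$ are printed side by side. The proof there requires $\delta$ to be at most each of them, and requires $\tilde\delta>0$. We state both points explicitly.}

\begin{te}\label{T2}
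Let A\ref{A1}--A\ref{A2} hold, let $\beta,\phi>1$ and $\zeta\in\big((m+M)/(2mM),\,\varepsilon/(8M^2)\big)$, and put
\begin{align*}
\delta_{\mathrm a}&=\frac{2mM}{(m+M)\varepsilon}-\frac1{\varepsilon\zeta},\\
\delta_{\mathrm b}&=\min\Big\{\frac{\alpha\lambda_2(\varepsilon-8M^2\zeta)(\phi-1)(\beta-1)}{\beta\varepsilon^2(\phi-1)+8M^2\beta(\beta-1)\phi},\\
&\hspace{4.2cm}\frac{2\alpha\lambda_2}{(m+M)\phi\beta}\Big\}.
\end{align*}
Let $0<\tilde\delta<\delta\le\min\{\delta_{\mathrm a},\delta_{\mathrm b}\}$ and $\bar\eta=(\tilde\delta/\kappa)^{1/2}>0$. Whenever $\eta_k\le\bar\eta$, the INDO iterates satisfy
\[
\|\uu^{k+1}-\uu^*\|_{\mathcal G}^2\le\frac{1+\tilde\delta}{1+\delta}\,\|\uu^k-\uu^*\|_{\mathcal G}^2.
\]
\end{te}

{\em Proof.} The given $\zeta$ satisfies \eqref{param}, and $\delta_{\mathrm a}<\mu/\varepsilon$ because $M<m+M$. Next, $1/c\ge(\varepsilon-\mu)/\varepsilon^2$ and $\mu<2m<4M^2\zeta$, so
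\[
\frac1c-\frac{4M^2\zeta}{c^2}\ge\frac{\varepsilon-\mu-4M^2\zeta}{\varepsilon^2}>\frac{\varepsilon-8M^2\zeta}{\varepsilon^2}>\frac{\delta_{\mathrm b}}{\alpha\lambda_2}.
\]
The last step holds since the denominator in the first entry of $\delta_{\mathrm b}$ exceeds $\varepsilon^2(\phi-1)(\beta-1)$. Hence $\delta<\delta_*$. Since also $\kappa\eta_k^2\le\tilde\delta$, Theorem~\ref{T1} gives the claim. $\Box$

\section{Comparison of the constants and further insights}

The proof is now complete. This section records what it gives beyond the original statement.

\subsection{Forcing term and proximal parameter}

The theorem in \cite{INDO} asserts only that some $\bar\eta>0$ exists. In our notation, the largest value that its proof allows is given by
\[
\bar\eta^2=\frac{\tilde\delta}{4K\max\{\theta,2\}},\qquad K=\alpha\zeta+\frac{\delta\beta\phi}{(\phi-1)\lambda_2}.
\]
Since $\kappa\le4\alpha\zeta\max\{\theta,2\}<4K\max\{\theta,2\}$, the threshold in Theorem~\ref{T2} is strictly larger.

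The interval for $\zeta$ in \cite{INDO} is nonempty when $\varepsilon>4M(m+M)/m$. The interval in \eqref{param} is nonempty as soon as $\varepsilon>2M^2/m$. For every such $\varepsilon$ and every $\alpha>0$, Theorem~\ref{T1} gives linear convergence if $\sup_k\eta_k^2<\delta_*/\kappa$. Neither result covers the choice $\varepsilon=M$ used in the experiments of \cite{INDO}.

\subsection{Accuracy of the convergence factor}

Fix $\alpha$, $m$, $M$ and the network, and let $\varepsilon\to\infty$ with $\zeta\to\infty$ and $\zeta/\varepsilon\to0$. Then
\begin{equation}\label{limit}
\varepsilon\delta_*\to\min\{2m,\ \alpha\lambda_2\}.
\end{equation}
The proof of Theorem~\ref{T1} applies to a step from any pair $(\mx^k,\mv^k)$ with $\mv^k\in\operatorname{range}\BB$. Among one-step estimates of this kind, the limit \eqref{limit} is the best possible.

To see this, take $f_i(y)=\frac m2\|y\|^2$ and $\eta_k=0$. Then $\uu^*=0$, and the step is the unique solution of \eqref{dual} and
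\[
(\varepsilon+m)\mx^{k+1}+\BB\mv^{k+1}=\varepsilon\mx^k.
\]
If $\mv^k=0$ and $\mx^k\ne0$ has equal blocks, then $\mv^{k+1}=0$ and $V_k=(1+m/\varepsilon)^2V_{k+1}$. If instead $\mv^k=\mw$ is an eigenvector of $\II-\WW$ for $\lambda_2$ and $\mx^k=\BB\mw/\varepsilon$, then $\mx^{k+1}=0$, $\mv^{k+1}=\mw$ and $V_k=(1+\alpha\lambda_2/\varepsilon)V_{k+1}$. So if $(1+\delta)V_{k+1}\le V_k$ holds for all exact steps, then $\varepsilon\delta\le\min\{2m+m^2/\varepsilon,\ \alpha\lambda_2\}$.

\section{Conclusions}

We proved the linear convergence theorem for INDO from a lower and an upper bound on a single vector, the primal error shifted by a multiple of the dual error. The lower bound comes from expanding two squares. The upper bound is an elementary estimate for one unconstrained regularized Newton step. Together they recover the theorem of \cite{INDO} in the same norm and for all of its admissible parameters, with a better convergence factor and a larger tolerance for the inner solver.

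\end{document}
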